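# How Simple Can Proofs for First-Order Optimization Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence proof for a first-order method combines interpolation inequalities, and it is easiest to read when few of them are active. An $N$-step method offers about $N^2$ inequalities, familiar proofs use $O(N)$, and recent work searches for sparse proofs numerically. We determine how sparse a proof can always be made.

For smooth convex minimization, $\Theta(N^2)$ inequalities are needed in the worst case, even if the rate may be weakened by any constant factor. If the smoothness constant may also be reduced by an arbitrarily small fixed fraction, then $N^{11/6}$ inequalities are necessary and sufficient, up to logarithmic factors. Below this exponent, sparse proofs can fail completely: some methods converge at rate $O(1/N^2)$, yet all their sparse certificates give superpolynomially large bounds. For strongly convex problems with condition number $\kappa$, a small margin in both curvature constants makes $O(\kappa N\log^2N)$ inequalities sufficient.

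## 1 Introduction

Computer-aided analysis has made it routine to certify the worst-case performance of an optimization method. The resulting certificates are often too large to interpret, so one would like to simplify them. This raises a question of existence: does a true convergence bound always have a small certificate?

Performance estimation problems (PEPs) [2, 3] make the question precise. Consider

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)$$

and a fixed-step method $\mathcal A$,

$$x_i=x_0-\sum_{j<i}M_{ij}\nabla f(x_j),\qquad i=1,\dots,N.\tag{FO}$$

A Lagrangian dual certificate for $\mathcal A$ assigns a multiplier to each ordered pair of sampled points. Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor [1] call the number of nonzero multipliers the *hypothesis complexity*, and they give procedures for reducing it after relaxing the target rate. For the fast gradient method, they conjecture a pattern of $2N$ inequalities. This paper determines what any such procedure can guarantee for general methods.

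**Contributions.** **(i)** We show that relaxing the rate by a constant factor leaves the worst-case hypothesis complexity at $\Theta(N^2)$. **(ii)** We show that every smooth convex certificate can be reduced to $O(N^{11/6}(\log N/\varepsilon)^{1/3})$ inequalities, with the same rate, if the smoothness constant is divided by $1+\varepsilon$. **(iii)** We prove that the exponent $11/6$ is optimal, and that with any smaller exponent one may be unable to certify convergence at all. **(iv)** We obtain certificates of nearly linear size under strong convexity.

**Related work and scope.** The structure of PEP proofs is surveyed in [4], and searches for readable proofs are developed in [1, 5]. The multipliers of exactly optimal fixed-point and subgradient methods are described in [6, 7]. Grimmer, Jo and Park [8] use a triangular factorization of the multiplier matrix to prove uniqueness of optimal methods, and the same factorization appears in our Lemma 2. We know of no earlier subquadratic upper bound for general methods, and no superlinear lower bound for approximate certificates.

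Our rounding step, Lemma 1, is a variant of Eulerian graph sparsification [9]. It follows the approach of Jambulapati et al. [10], which combines resistance decompositions with partial coloring [11]. See [12] for sparsification under linear constraints and [13] for Eulerian sparsifiers of optimal size. We include a proof because we need arbitrary weights together with extra constraints. The main new ingredients are Lemma 2 and the construction in Section 4.

Our certificates sample the function at the iterates and at a minimizer. We do not treat additional sample points or residual complexity.

**Organization.** Section 2 defines the complexity measure and states the main result. Section 3 proves the upper bounds, and Section 4 constructs the hard methods. Appendices A and B prove the two lemmas behind the upper bounds. Appendix C completes the lower bound.

**Notation.** $\mathcal F_{\mu,L}$ is the class of $L$-smooth, $\mu$-strongly convex functions, and $\mathcal F_L=\mathcal F_{0,L}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on parameters. Throughout, $N\ge2$.

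## 2 Sparse proof structures

### 2.1 Certificates

Let $\mathcal S=\{\star,0,\dots,N\}$ label the data $(x_i,f_i,g_i)$, normalized so that $x_\star=g_\star=0$ and $f_\star=0$. By [3], the data come from a function in $\mathcal F_{\mu,L}$ if and only if all the quantities

$$H_{\mu,L}(i,j)=f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac\mu2\|x_i-x_j\|^2-\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}$$

are nonnegative. For $b\ge1$, write $H^b_{ij}=H_{0,1/b}(i,j)$. Expanding the square gives

$$H^b_{ij}=\varphi_i-\varphi_j+\langle g_j,y_j-y_i\rangle,\qquad y_i=x_i-bg_i,\quad \varphi_i=f_i-\tfrac b2\|g_i\|^2.\tag{1}$$

A *certificate of rate $\rho$ on $\mathcal F_{\mu,L}$* is an identity, after substituting (FO), of the form

$$\rho\,\mathcal I-\mathcal P=\sum_{i\ne j}\lambda_{ij}H_{\mu,L}(i,j)+\mathcal R,\qquad\lambda_{ij}\ge0.\tag{Proof}$$

Here $\mathcal R$ is a sum of squared norms of linear combinations of $x_0,g_0,\dots,g_N$. We take $\mathcal I=\|x_0-x_\star\|^2$ and $\mathcal P=f_N-f_\star$. The results of Section 3 also allow $\mathcal I=f_0-f_\star$ and $\mathcal P=\|g_N\|^2$.

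Let $\rho_\star(\mathcal A)$ be the true worst-case rate on $\mathcal F_1$, over all dimensions. By strong duality [8, Proposition 2.2], every $\rho>\rho_\star(\mathcal A)$ has a certificate on $\mathcal F_1$.

### 2.2 Worst-case proof complexity

For $\Gamma>1$ and $b\ge1$, let $h_{\Gamma,b}(N)$ be the least $m$ such that every $N$-step method has a certificate on $\mathcal F_{1/b}$ with rate at most $\Gamma\rho_\star(\mathcal A)$ and at most $m$ nonzero multipliers.

The case $b=1$ is the relaxation used in [1]. Taking $b>1$ adds a margin in the smoothness constant. Equivalently, it certifies the rate $b\Gamma\rho_\star(\mathcal A)$ on $\mathcal F_1$ for the method with all stepsizes divided by $b$. Increasing $b$ preserves certificates, because $H^b_{ij}$ decreases by a square.

**Theorem 1 (Worst-case hypothesis complexity).** *Fix $\Gamma>1$ and $b>1$. For all sufficiently large $N$,*

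$$c_\Gamma N^2\le h_{\Gamma,1}(N)\le (N+2)^2,\qquad c_{\Gamma,b}\frac{N^{11/6}}{\log N}\le h_{\Gamma,b}(N)\le C_bN^{11/6}(\log N)^{1/3}.$$

The first upper bound counts all available inequalities, and the second follows from Theorem 3. Both lower bounds follow from Theorem 4 with a sufficiently large constant $T$.

## 3 Sparsifying certificates

### 3.1 Reweighting the multipliers

View $\lambda_{ij}$ as the weight of an arc $i\to j$. A *circulation* is a signed weighting with zero net flow at every vertex. For weightings $\lambda,\tilde\lambda$ and real functions $u,w$ on the vertices, set

$$\mathcal E_\lambda(u)=\sum_{i,j}\lambda_{ij}(u_i-u_j)^2,\qquad B(u,w)=\sum_{i,j}(\tilde\lambda_{ij}-\lambda_{ij})\,u_j(w_j-w_i).$$

If $\tilde\lambda-\lambda$ is a circulation, then

$$\mathcal E_{\tilde\lambda}(u)-\mathcal E_\lambda(u)=2B(u,u).\tag{2}$$

**Lemma 1 (Constrained reweighting).** *Let $\lambda\ge0$ be a weighting on $n\ge2$ vertices. Let $K\subseteq\mathbb R^n$ be a subspace and $0<\delta\le1/4$. There is $\tilde\lambda\ge0$, supported on at most $Cn(\dim K+\delta^{-2}\log^2n)$ arcs of $\lambda$, such that $\tilde\lambda-\lambda$ is a circulation, $B(\cdot,w)=0$ for $w\in K$, and*

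$$|B(u,w)|\le\delta\sqrt{\mathcal E_\lambda(u)\mathcal E_\lambda(w)}\quad\text{for all }u,w.$$

*In particular, $\mathcal E_{\tilde\lambda}\ge\frac12\mathcal E_\lambda$.*

The proof is in Appendix A. To apply the lemma, let $H$ and $H'$ be the inequalities of two function classes. Function values cancel in $\sum\lambda H-\sum\tilde\lambda H'$, leaving a quadratic form in $x_0,g_0,\dots,g_N$. If this form is nonnegative on scalar data, it is a sum of squares and can be added to $\mathcal R$. Thus $\tilde\lambda$ certifies the same rate on the second class whenever

$$\sum\tilde\lambda_{ij}H'(i,j)\le\sum\lambda_{ij}H(i,j)\quad\text{for all scalar data satisfying (FO).}\tag{3}$$

### 3.2 Strongly convex functions

**Theorem 2 (Nearly linear certificates).** *Let $0\le\mu<\mu'<L'<L$. Every certificate on $\mathcal F_{\mu,L}$ can be reweighted into a certificate of the same rate on $\mathcal F_{\mu',L'}$ with at most*

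$$\frac{CL^2}{(\mu'-\mu)(L-L')}\,N\log^2N$$

*active inequalities. For $\mu'=(1+\varepsilon)\mu$ and $L'=(1-\varepsilon)L$, this is $C\kappa\varepsilon^{-2}N\log^2N$, where $\kappa=L/\mu$.*

*Proof.* Put $s=\mu'-\mu$ and $t=L-L'$. Define $u_i=(g_i-\mu x_i)/(L-\mu)$ and $w_i=x_i-u_i$. Up to a difference of vertex terms, $H_{\mu,L}(i,j)$ equals $(L-\mu)u_j(w_j-w_i)$. With $u_{ij}=u_i-u_j$ and $w_{ij}=w_i-w_j$, direct expansion gives

$$2\bigl(H_{\mu,L}-H_{\mu',L'}\bigr)(i,j)=sw_{ij}^2+tu_{ij}^2+\frac{(tu_{ij}-sw_{ij})^2}{L'-\mu'}.$$

Apply Lemma 1 with $K=\{0\}$ and $\delta=\sqrt{st}/(2L)\le1/4$. The left side of (3) minus the right side is at most

$$\tfrac12\sqrt{st\,\mathcal E_\lambda(u)\mathcal E_\lambda(w)}-\tfrac14\bigl(s\mathcal E_\lambda(w)+t\mathcal E_\lambda(u)\bigr)\le0.\qquad\square$$

### 3.3 Smooth convex functions

A margin in $L$ alone controls differences of gradients, whereas the rounding error also involves differences of iterates. The next lemma shows that the existence of a certificate limits how much a method can amplify the former into the latter, outside a few directions.

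**Lemma 2 (Amplification bound).** *Let $\Lambda\in\mathbb R^{n\times n}$ have nonpositive off-diagonal entries and nonnegative row and column sums. Let $M$ be unit lower triangular, with $g^\top\Lambda Mg\ge0$ for all $g$. For every integer $1\le k\le n$, there is a subspace of codimension at most $6k$ on which*

$$(Mg)^\top\Lambda(Mg)\le C(n/k)^5\,g^\top\Lambda g.$$

The proof is in Appendix B. No bound on the entries of $M$ is assumed.

**Theorem 3 (Subquadratic certificates).** *Let $0<\varepsilon\le1$. Every certificate on $\mathcal F_1$ can be reweighted into a certificate of the same rate on $\mathcal F_{1/(1+\varepsilon)}$ with at most $CN^{11/6}(\log N/\varepsilon)^{1/3}$ active inequalities.*

*Proof.* Let $k=\lceil N^{5/6}(\log N/\varepsilon)^{1/3}\rceil$. If $k>N$, keep the original multipliers. Otherwise, consider scalar data and use (1) with $b=1$. Setting $M_{ii}=1$ and $(Mg)_\star=0$, we have $y=x_0\mathbf 1-Mg$, where $\mathbf 1$ is the indicator of $\mathcal S\setminus\{\star\}$.

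The space $Z=\{u:u_\star=u_0=0\}\cong\mathbb R^N$ is invariant under $M$. Define $\Lambda$ on $Z$ by

$$u^\top\Lambda w=\sum\lambda_{ij}u_j(w_j-w_i).$$

Its off-diagonal entries are nonpositive, and its $j$th row sum is $\lambda_{\star j}+\lambda_{0j}$. Let $\pi_j\ge0$ be the coefficient of $f_j$ in $\mathcal P$, which vanishes unless $j=N$. Comparing coefficients in (Proof) shows that the net inflow at $j\ge1$ is $\pi_j$. Hence the $j$th column sum is $\pi_j+\lambda_{j\star}+\lambda_{j0}$, and

$$2u^\top\Lambda u=\mathcal E_\lambda(u)+\pi_Nu_N^2.$$

Evaluate (Proof) at $x_0=0$, $g\in Z$ and $f_i=g_i^2/2$. Then $\mathcal I=0$ and $\varphi=0$, so $g^\top\Lambda Mg=\mathcal P+\mathcal R\ge0$.

Apply Lemma 2 and also impose $g_N=0$. This gives a subspace $G\subseteq Z$, of codimension at most $6k+2$ in $\{g:g_\star=0\}$, on which

$$\mathcal E_\lambda(Mg)\le C(N/k)^5\mathcal E_\lambda(g).$$

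Since $\mathcal E_\lambda$ is positive semidefinite, $G$ has an $\mathcal E_\lambda$-orthogonal complement $G'$ in $\{g:g_\star=0\}$. Apply Lemma 1 with

$$K=\mathbb R\mathbf 1+MG',\qquad\delta=c\varepsilon(k/N)^{5/2}.$$

Write $g=\hat g+g'$ with $\hat g\in G$ and $g'\in G'$. Then $\mathcal E_\lambda(\hat g)\le\mathcal E_\lambda(g)$, and for small enough $c$,

$$B(g,y)=-B(g,M\hat g)\le\tfrac\varepsilon4\mathcal E_\lambda(g)\le\tfrac\varepsilon2\mathcal E_{\tilde\lambda}(g).$$

Since $\sum\tilde\lambda H^{1+\varepsilon}-\sum\lambda H^1=B(g,y)-\frac\varepsilon2\mathcal E_{\tilde\lambda}(g)$, condition (3) holds. The number of arcs is at most

$$CN\bigl(k+\varepsilon^{-2}(N/k)^5\log^2N\bigr)\le 2CNk.\qquad\square$$

## 4 Methods without sparse certificates

**Theorem 4 (Lower bound).** *For every $b\ge1$ there is $c_b>0$ with the following property. For all integers $N,T$ with $1\le T\le c_bN$, there is an $N$-step method with*

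$$\rho_\star(\mathcal A)\le\frac{32(1+b)^2}{N^2}$$

*for which every certificate on $\mathcal F_{1/b}$ with at most $m$ active inequalities has rate at least $4^T/(8b^2N^2)$, where*

$$m=\begin{cases}c_b\,(N/T)^2,&b=1,\\ c_b\,(N/T)^{11/6}/\log(N/T),&b>1.\end{cases}$$

For example, fix $0<\delta<5/6$ and take $T=\lfloor N^{\delta/2}\rfloor$. The method converges at the optimal order. For large $N$, no certificate with $N^{11/6-\delta}$ inequalities proves a rate below $\exp(N^{\delta/2})$.

### 4.1 Construction

The method uses undamped momentum to produce distant points with small average function value. It then evaluates gradients at many convex combinations of these points. Jensen's inequality shows that these gradients are small, but each application needs many two-point inequalities.

Fix positive integers $\tau$ and $r\le q$, and put $k=rq$ and $J=2\tau k$. Fix sign vectors $\xi_1,\dots,\xi_J\in\{\pm1\}^k$. These are all chosen in Appendix C, with $16\tau kT\le N/4$. The method begins with

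$$x_1=x_0-b\nabla f(x_0),\qquad\bar x=x_1-\nabla f(x_1),\qquad v_0=-\nabla f(x_0).$$

A *flight* with incoming velocity $z$ starts from $p_0=\bar x$ and $z_0=z$. For $t=1,\dots,6\tau$, it computes

$$g_t=\nabla f(p_{t-1}+z_{t-1}),\qquad p_t=p_{t-1}+z_{t-1}-g_t,\qquad z_t=z_{t-1}-2g_t.\tag{Flight}$$

Its *endpoint* is $p_{6\tau}$ and its outgoing velocity is $z'=z_{6\tau}$. A *chain* is a sequence of flights in which each outgoing velocity is the next incoming velocity. Every flight starts at $\bar x$.

For $s=1,\dots,T$, stage $s$ proceeds as follows.

1. Run a chain of $r$ flights with initial velocity $\sqrt q\,v_{s-1}$.
2. For each of its $r$ outgoing velocities $z'$, run a chain of $q$ flights with initial velocity $-z'/2$. Let $U$ be the matrix whose columns are the endpoints of these $k$ flights, minus $\bar x$.
3. Evaluate the gradient at the $2J$ *probes* $\bar x+U(\mathbf 1\pm\xi_j)/(2k)$. Let $v_s$ be $-1/2$ times the average of these gradients.

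A stage uses at most $16\tau k$ gradients. In the remaining $n\ge N/2$ steps, run the fast gradient method from $\bar x-v_T$, with unit steps and momentum coefficients $t/(t+3)$. Its output is $x_N$. The whole method has the form (FO).

### 4.2 The true rate

Let $f\in\mathcal F_1$ and $D=(1+b)\|x_0-x_\star\|$. The norms of $x_1-x_\star$, $\bar x-x_\star$ and $v_0$ are at most $D$.

Apply $H^1\ge0$ to consecutive queries of a flight, with $x_1$ preceding the first query. In the notation of (1) with $b=1$,

$$\varphi_t-\varphi_{t-1}\le\langle g_t,z_{t-1}-g_t\rangle=\tfrac14\bigl(\|z_{t-1}\|^2-\|z_t\|^2\bigr).$$

The descent lemma gives $f(p_t)\le\varphi_t$, so

$$f(p_{6\tau})-f_\star+\tfrac14\|z'\|^2\le\tfrac12D^2+\tfrac14\|z\|^2.\tag{4}$$

Suppose that $\|v_{s-1}\|\le D$. By (4), the outgoing velocities in step 1 have squared norm at most $qD^2+2rD^2\le3qD^2$. Summing (4) along each chain in step 2 shows that the average of $f-f_\star$ over the $k$ endpoints is at most $\frac{11}{16}D^2$.

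Each probe is a convex combination of $\bar x$ and these endpoints, with weight at most $1/k$ on each endpoint. Its suboptimality is therefore at most $2D^2$, and its gradient has norm at most $2D$. Hence $\|v_s\|\le D$.

By induction, the final run starts within distance $2D$ of $x_\star$. The standard fast gradient bound [14] gives

$$f(x_N)-f_\star\le\frac{2(2D)^2}{(n+1)^2}\le\frac{32D^2}{N^2}.$$

### 4.3 What a sparse certificate misses

Given a sparse set of inequalities, Appendix C constructs data that satisfy all of them while $\|v_s\|$ doubles at every stage.

The exponent arises as follows. A flight can turn through a right angle while losing only a fraction $O((b-1)/\tau^3)$ of its speed. This permits $q=\tau^3$, and doubling is then possible for $r$ of order $\tau^2$. A stage thus has about $\tau k\asymp\tau^6$ queries, while controlling its probes takes about $\tau k^2\asymp\tau^{11}$ inequalities, up to a logarithm.

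**Remark 1 (Redundant inequalities and lemmas).** Theorem 4 persists, with $m$ halved, if arbitrary valid two-point inequalities are allowed. Each follows from the two interpolation inequalities on its pair of points. The theorem also covers the intermediate lemmas of [1], provided the hypotheses used to prove them are counted.

## 5 Conclusion

Certificates of linear size do not exist for all smooth convex methods. Relaxing the rate leaves the worst case quadratic, while a small margin in smoothness lowers its exponent to exactly $11/6$. With a margin in strong convexity as well, nearly linear certificates always exist.

The hard methods are built for the purpose, and Section 4.2 analyzes them briefly by treating Jensen's inequality as one step. This suggests counting some many-point inequalities as single hypotheses when searching for readable proofs. Whether additional sample points can lower the exponent remains open.

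## Appendix A. Proof of the reweighting lemma

We use two known results.

- **Partial coloring** [11, Theorem 6]. Let $\mathcal K\subseteq\mathbb R^p$ be symmetric and convex, with standard Gaussian measure at least $1/2$. Let $V$ be a subspace of dimension at least $3p/4$. Then some $s\in C\mathcal K\cap V\cap[-1,1]^p$ has at least $p/2$ coordinates in $\{\pm1\}$.
- **Gaussian matrices** [15, Theorem 4.1.1]. Let $X$ be a centered Gaussian square matrix of size at most $n$, with $\mathbb EXX^\top\preceq\nu I$ and $\mathbb EX^\top X\preceq\nu I$. Then $\mathbb E\|X\|\le\sqrt{2\nu\log(2n)}$.

*Proof of Lemma 1.* Let $\ell=\lceil2\log_2(n+1)\rceil$. We first describe one round, for a weighting with $m\ge8n(\dim K+\ell)$ arcs.

**Grouping the arcs.** Let $\operatorname{res}(i,j)=\sup\{(u_i-u_j)^2:\mathcal E_\lambda(u)\le1\}$ be the effective resistance. It is a metric on each connected component, and Foster's identity gives $\sum\lambda_{ij}\operatorname{res}(i,j)\le n$. Hence the set $F$ of arcs $e=(i,j)$ satisfying

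$$\operatorname{res}(i,j)\le r_e:=\frac{2n}{m\lambda_e}$$

has at least $m/2$ elements.

We use least-element lists [16]. Given an ordering of the vertices, the *list* of $j$ consists of the earliest vertex in each closed resistance ball about $j$. For a random ordering, its length is at most the number $Y$ of records in a random permutation of $n$ elements. Since $\mathbb E2^Y=n+1$, a union bound gives an ordering in which every list has length at most $\ell$.

For $e=(i,j)\in F$, consider the balls about $j$ of radii $0,2r_e,\dots,2\ell r_e$. Two consecutive ones, of radii $2tr_e$ and $(2t+2)r_e$, have the same earliest vertex $o(e)$. The ball about $i$ of radius $(2t+1)r_e$ lies between them. Thus $o(e)$ belongs to the lists of both $i$ and $j$, and is within distance $2\ell r_e$ of both.

**Constraints.** Set $\tilde\lambda_e=(1+s_e)\lambda_e$ on $F$, and keep the other weights. Require that $(s_e\lambda_e)$ be a circulation on each group $\{e:o(e)=o\}$. Each vertex meets at most $\ell$ groups, so this imposes at most $n\ell$ equations. Also require $B(\cdot,w)=0$ for $w\in K$, which imposes at most $n\dim K$ equations. The solutions form a subspace $V$ of dimension at least $3|F|/4$.

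**Variance.** For $s\in V$, the circulation constraints give two expressions for the error:

$$B(u,w)=\sum_{e=(i,j)}s_e\lambda_e(u_j-u_{o(e)})(w_j-w_i)=-\sum_{e=(i,j)}s_e\lambda_e(w_i-w_{o(e)})(u_j-u_i).$$

Let $X(s)$ represent $B$ on $\mathbb R^n/\ker\mathcal E_\lambda$, with the inner product given by $\mathcal E_\lambda$. Take $s$ standard Gaussian in $V$, so that its covariance is at most the identity. Use the first expression and sum $\mathbb EB(u,w)^2$ over an orthonormal basis of vectors $u$. This gives

$$\mathbb E\|Xw\|^2\le\sum_{e=(i,j)\in F}\lambda_e^2\operatorname{res}(j,o(e))(w_j-w_i)^2\le\frac{4\ell n}m\mathcal E_\lambda(w).$$

The second expression gives the same bound for $X^\top$. Therefore $\mathbb E\|X\|\le C\sqrt{n/m}\log n$.

**Rounding.** Let $\Pi$ be the orthogonal projection onto $V$. By Markov's inequality, partial coloring applies to $\{s:\|X(\Pi s)\|\le2C\sqrt{n/m}\log n\}$. After possibly changing its sign, the resulting vector has at least $m/8$ coordinates equal to $-1$. The round deletes these arcs, with error $O(\sqrt{n/m}\log n)$ relative to the current energy.

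Repeat until $m\le C'n(\dim K+\delta^{-2}\log^2n)$. Since $m$ decreases geometrically, the relative errors sum to at most $\delta/2$ when $C'$ is large. By (2) and induction, every intermediate energy is at most twice the original one. The total error relative to the original energy is thus at most $\delta$. $\square$

## Appendix B. Proof of the amplification bound

*Proof of Lemma 2.* For small $t>0$, the matrix $D=\operatorname{diag}(t,t^2,\dots,t^n)$ satisfies $DM+M^\top D\succ0$, because $D^{1/2}MD^{-1/2}\to I$ as $t\to0$. We may therefore prove the lemma for $\Lambda+\eta D$ and let $\eta\downarrow0$, passing to a convergent subsequence of subspaces. So assume that all row and column sums are positive.

Then $\Lambda+\Lambda^\top\succ0$. Elimination from the last index gives $\Lambda=P^\top Q$, where $P,Q$ are lower triangular and $P_{ii}=Q_{ii}=\sqrt{d_i}>0$.

**Triangular matrices.** Let $A$ be unit lower triangular with $A+A^\top\succeq0$ and singular values $s_1\ge\dots\ge s_n$. For $t>0$, we have $(I+tA)^\top(I+tA)\succeq I+t^2A^\top A$. Taking determinants yields

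$$(1+t^2s_k^2)^k\le(1+t)^{2n}\le e^{2tn}.$$

The choice $t=k/n$ gives $s_k\le en/k$. This is a finite-dimensional form of a classical estimate for Volterra operators [17].

The estimate applies to $A_1=QMP^{-1}$ and $A_2=PQ^{-1}$, since $P^\top A_1P=\Lambda M$ and $Q^\top A_2Q=\Lambda^\top$. Hence, on a subspace of codimension at most $2k$,

$$(Mg)^\top\Lambda(Mg)=\langle A_2A_1Pg,A_1Pg\rangle\le(en/k)^3\|Pg\|^2.\tag{5}$$

**Rows of $P$ as flows.** Add a vertex $o$ with $g_o=0$. Define arc weights $w_{aj}=-\Lambda_{ja}$ for $a\ne j$. Let $w_{oj}$ and $w_{jo}$ be the $j$th row sum and column sum, respectively. The incoming and outgoing weights at $j$ both total $\Lambda_{jj}$, so $\mathcal E_w(g)=2g^\top\Lambda g$.

Fix $i$, and set $h=\sqrt{d_i}\,Q^{-1}e_i$ and $h_o=0$. Then $h_j=0$ for $j<i$, $h_i=1$, and $\Lambda h=\sqrt{d_i}\,P^\top e_i$. In particular $(\Lambda h)_j=0$ for $j>i$, and the maximum principle gives $0\le h\le1$.

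The flow $w_{aj}h_a$ is bounded by $w$ and has net outflow $(\Lambda h)_j$ at $j$. Its only source is $i$, with value $d_i$. Decompose it into cycles and simple paths starting at $i$, and discard the cycles. The path weights total $d_i$, and

$$\sqrt{d_i}\,(Pg)_i=g^\top\Lambda h=\sum_{\text{paths}}(\text{weight})\,(g_i-g_{\text{end}}).$$

**Shortening the paths.** Put each vertex in a set $W$ independently with probability $k/n$, and restrict to vectors $g$ vanishing on $W$. From each path, delete the part between its first and last vertices in $W$. This preserves the sum of the differences of $g$ along the path. The expected number of remaining arcs is at most $2n/k$.

Let $\omega^i\le w$ be the remaining arc weights, and put $t_i=\|\omega^i\|_1/d_i$. Then $\mathbb Et_i\le2n/k$, and Cauchy–Schwarz gives

$$(Pg)_i^2=\frac1{d_i}\Bigl(\sum_{a,j}\omega^i_{aj}(g_a-g_j)\Bigr)^2\le t_i\,\mathcal E_w(g).$$

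By Markov's inequality, some $W$ satisfies both $|W\setminus\{o\}|\le3k$ and $\sum_it_i\le6n^2/k$. On vectors vanishing on $W$, the form $\|Pg\|^2$ then has trace at most $6n^2/k$ relative to $\mathcal E_w$. Removing at most $k$ eigendirections leaves

$$\|Pg\|^2\le6(n/k)^2\mathcal E_w(g)=12(n/k)^2g^\top\Lambda g.$$

Together with (5), this proves the bound in codimension at most $2k+3k+k=6k$. $\square$

## Appendix C. Proof of the lower bound

### C.1 Parameters

Set

$$\beta=b-1,\qquad S=\sum_{j=-\tau}^{\tau}(\tau^2-j^2)=\frac{4\tau^3-\tau}3\ge\tau^3,\qquad\sigma=\sqrt{\frac{S-\beta}{S+\beta}}.$$

If $b=1$, take $\tau=70$, $r=1$ and $q=\lfloor N/(64\tau T)\rfloor$. Here $\sigma=1$. If $b>1$, take

$$\tau=\bigl\lfloor(N/(64T))^{1/6}\bigr\rfloor,\qquad q=\tau^3,\qquad r=\bigl\lfloor(\tau e^{-4\beta}/(70b))^2\bigr\rfloor.$$

Choosing $c_b$ small makes $N/T$ as large as needed. In the second case we then have $\sigma^{2q}\ge(1-2\beta/\tau^3)^{\tau^3}\ge e^{-4\beta}$. In both cases, $1\le r\le q$, $16\tau kT\le N/4$, the integer $k\ge\tau$ exceeds any prescribed absolute constant, and

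$$\tau\sigma^{2q}\ge70b\sqrt r.\tag{6}$$

From now on, $y_i$ and $\varphi_i$ are defined by (1) with this value of $b$.

### C.2 Turning a flight

**Lemma 3 (A turn with little loss).** *Let $z\perp z'$, with $\|z'\|=\sigma\|z\|>0$. There are a convex function $\psi\ge0$ and gradient values for a flight from $0$, with incoming velocity $z$ and outgoing velocity $z'$, such that:*

1. *$g_t\in\partial\psi(y_t)$ at every query of the flight;*
2. *$\psi(y)=0$ whenever $\langle z-z',y\rangle\le4\tau\|z\|^2$;*
3. *each $y_t$ equals $az+a'z'$ with $0\le a\le6\tau$ and $0\le a'\le3\tau$, and the endpoint equals $y_{6\tau}$ and has $a\ge4\tau$ and $a'\le2\tau$.*

*The coefficients $a,a'$ depend only on $t,\tau,b$.*

*Proof.* Let $\gamma_j=\max\{\tau^2-j^2,0\}$ and $g_t=\gamma_{t-5\tau}(z-z')/(2S)$. The outgoing velocity is $z-2\sum g_t=z'$.

Each increment $p_t-p_{t-1}$ is a convex combination of $z$ and $z'$, and equals $z$ for $t\le4\tau$. Moreover, $y_t=p_t-\beta g_t$, where $\beta\gamma_j/(2S)\le1$ by (6). Since $g_t=0$ for $t\le4\tau$ and for $t=6\tau$, this proves property 3.

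Define $\ell(y)=2S\langle z-z',y\rangle/\|z-z'\|^2$. Then $\ell(z)=S+\beta$ and $\ell(g_{5\tau+j})=\gamma_j$. Put $\eta_j=\ell(y_{5\tau+j})$. For $-\tau<j\le\tau$, the relation $\gamma_j-\gamma_{j-1}=1-2j$ gives

$$\eta_j-\eta_{j-1}=\sum_{i>j}\gamma_i-\sum_{i<j}\gamma_i+2\beta j.$$

The right side is odd in $j$. For $1\le j\le\tau$, it equals $2\beta j-\sum_{i=-j}^{j-1}\gamma_i\le(2\beta-\tau^2)j<0$. Consequently,

$$\eta_\tau<\eta_{-\tau}<\dots<\eta_{-1},\qquad\eta_j=\eta_{-j-1}\quad(0\le j<\tau).$$

Let $\chi$ be the convex piecewise linear function that vanishes up to $\eta_{-\tau}=\ell(4\tau z)$, has slope $\gamma_j$ on $[\eta_{-j-1},\eta_{-j}]$ for $1\le j<\tau$, and has slope $\gamma_0$ beyond $\eta_{-1}$.

For $0\le j<\tau$, its subdifferential at $\eta_j=\eta_{-j-1}$ is $[\gamma_{j+1},\gamma_j]$, which contains both $\gamma_j$ and $\gamma_{-j-1}$. All other queries have zero gradient and lie in the region where $\chi=0$. Thus $\psi=\frac{\|z-z'\|^2}{4S^2}\,\chi\circ\ell$ satisfies properties 1 and 2. $\square$

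### C.3 Choosing the probes

The next lemma is a standard random-sign argument, in the spirit of lower bounds for the approximate Carathéodory theorem [18].

**Lemma 4 (Separated sign vectors).** *Let $\Delta=\lfloor ck/\log\tau\rfloor$ for a small absolute constant $c$. Fix a family $\mathcal D$ of at most $12\tau k$ vectors in $\mathbb R^k$. There are $\xi_1,\dots,\xi_J\in\{\pm1\}^k$ such that each $\xi_j$ has distance at least $\sqrt{k/2}$ from every subspace spanned by $\mathbf 1$ and at most $\Delta$ vectors from $\mathcal D\cup\{\xi_l:l\ne j\}$.*

*Proof.* Choose the signs independently and uniformly. Let $\Pi$ be a fixed orthogonal projection of rank at most $\Delta+1$, and let $\omega$ be standard Gaussian. Then

$$\mathbb Ee^{\|\Pi\xi_j\|^2/4}=\mathbb Ee^{\langle\Pi\omega,\xi_j\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\omega\|^2/4}\le2^{(\Delta+1)/2}.$$

Condition on the other sign vectors, apply Markov's inequality, and take a union bound. The failure probability is at most

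$$2\tau k\,(14e\tau k/\Delta)^\Delta\,2^{(\Delta+1)/2}e^{-k/8}.$$

This is less than one when $c$ is small and $k\ge\tau$ is large. $\square$

### C.4 Data satisfying the active inequalities

*Proof of Theorem 4.* Section 4.2 gives the true rate. We prove the lower bound for certificates with at most $J\Delta/2$ active arcs. This suffices, because $J\Delta/2\ge c\tau k^2/\log\tau$, which has the claimed order for both parameter choices.

We specify $g_i$ and $\varphi_i$. The method then determines $x_i$, and (1) determines $f_i$. Use orthonormal vectors $e_0,\dots,e_T$, together with one further orthonormal direction for each flight.

**Initialization.** Set $x_0=-be_0$, $g_0=-e_0$, $g_1=0$ and $\varphi_0=\varphi_1=0$. Then $y_0=y_1=\bar x=0$ and $v_0=e_0$. We will maintain $v_s=2^se_s$.

**Flights.** In stage $s$, write $v=v_{s-1}$. Use Lemma 3 to turn every flight into its own new direction, and set $\varphi_i=\psi(y_i)$ at its queries. Every incoming velocity has norm at least $\sigma^{2q}\sqrt q\,\|v\|/2$. By (6),

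$$\tau\|z\|\ge35b\sqrt k\,\|v\|.\tag{7}$$

The incoming velocities in step 2 are pairwise orthogonal, and so are the outgoing velocities. Property 3 of Lemma 3 and the triangle inequality therefore give

$$\|U\zeta\|\ge70b\sqrt k\,\|v\|\,\|\zeta\|\quad\text{for all }\zeta\in\mathbb R^k.\tag{8}$$

Let $U^\dagger$ be the pseudoinverse, and let $\mathcal D$ consist of the vectors $U^\dagger y_i$ over the flight queries of the stage. This family is invariant under scaling and isometries, so it depends only on $\tau,q,r,b$. Choose the sign vectors by Lemma 4. The method is now fixed, independently of the certificate.

**Probes.** In each stage, at least $J/2$ indices $j$ have at most $\Delta$ active arcs entering their two probes. Select exactly $J/2$ such indices. For a selected $j$, let $\zeta_j$ be the component of $\xi_j$ orthogonal to:

- the vector $\mathbf 1$;
- every $U^\dagger y_i$ such that $i$ is a flight query of this stage and the tail of one of these arcs;
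- every $\xi_l$, $l\ne j$, such that a probe of index $l$ in this stage is such a tail.

Let $u_j$ be the unit vector along $(U^\dagger)^\top\zeta_j$. It is orthogonal to $U\mathbf 1$ and to the corresponding vectors $y_i$ and $U\xi_l$. It lies in the range of $U$, so it is also orthogonal to $e_0,\dots,e_T$ and to the flight directions of other stages. With $\alpha=8\|v\|$, Lemma 4 and (8) give

$$\frac{\langle u_j,U\xi_j\rangle}{2k}\ge\frac{70b\|v\|}{2\sqrt2}\ge3b\alpha.\tag{9}$$

Assign the gradients $\alpha(-e_s\pm u_j)$ to the two probes of each selected index. Assign gradient zero to the other probes, and $\varphi=0$ to all probes. Then $v_s=\alpha e_s/4=2^se_s$, as required.

**Final run.** Put $\theta=2^T/(4N^2)$. At the remaining points, including $x_N$, set $g_i=-\theta e_T$ and $\varphi_i=-\theta\langle e_T,y_i\rangle$. This run starts at $-2^Te_T$ and moves by at most $\theta N^2$ in the direction $e_T$. Since $b\le N^2$, its points satisfy $y_i=-t_ie_T$ with $2^{T-1}\le t_i\le2^T$. Hence

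$$f_N\ge\varphi_N\ge\frac{4^T}{8N^2}.\tag{10}$$

**Verification.** All $\varphi_i$ are nonnegative. Outside the final run, all $y_i$ have nonnegative coordinates along $e_0,\dots,e_T$. For a label $i'$, define

$$A(y)=\varphi_{i'}+\langle g_{i'},y-y_{i'}\rangle.$$

By (1), we must show $A(y_i)\le\varphi_i$ for every active arc $i\to i'$. There are three cases.

*Case 1: $i'$ is neither a flight query nor a selected probe.* For $\star$, label $1$ and the unselected probes, $A=0$. For label $0$, $A(y_i)=-\langle e_0,y_i\rangle\le0$. For the final run, $A(y_i)=-\theta\langle e_T,y_i\rangle$, which equals $\varphi_i$ on that run and is nonpositive elsewhere.

*Case 2: $i'$ belongs to a flight with velocities $z,z'$.* Here $A\le\psi$, which handles the queries of that flight. For every other label it suffices to show

$$\langle z-z',y_i\rangle\le4\tau\|z\|^2.$$

The product is zero at $\star$, at labels $0$ and $1$, and on the final run. On another flight it can be positive only if that flight has outgoing velocity $z$ or incoming velocity $-z'/2$. These cases are exclusive, and in each the product is at most $3\tau\|z\|^2$ by Lemma 3.

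In particular, at most three endpoints, including the flight's own, have positive product with $z-z'$. Each of these products is at most $6\tau\|z\|^2$. Every probe therefore satisfies

$$\langle z-z',x_i\rangle\le\frac{18\tau}{k}\|z\|^2\le3\tau\|z\|^2.$$

Probe gradients from later stages are orthogonal to $z-z'$. Those from the same or earlier stages have norm at most $8\sqrt2\,\|v\|$, where $v$ is the input of the flight's stage. By (7), passing from $x_i$ to $y_i$ adds at most $16b\|v\|\|z\|\le\tau\|z\|^2$.

*Case 3: $i'$ is a selected probe $(j,\pm)$ of stage $s$.* By (9),

$$A(y_i)\le\alpha\bigl(-\langle e_s,y_i\rangle\pm\langle u_j,y_i\rangle-b\alpha\bigr).$$

If $i$ is a flight query of stage $s$, both inner products vanish, the second because the arc is active. If $i$ is a probe of stage $s$, then $\langle e_s,y_i\rangle\ge0$, and $\pm\langle u_j,x_i\rangle$ is zero for a different index and negative for the opposite probe of index $j$. Hence $\pm\langle u_j,y_i\rangle\le b\alpha$. For all other labels, $\langle u_j,y_i\rangle=0$ and $-\langle e_s,y_i\rangle\le2^s\le b\alpha$. In each case $A(y_i)\le0\le\varphi_i$.

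All active inequalities thus hold on these data. Evaluating (Proof) gives $\rho\|x_0\|^2\ge f_N$. Since $\|x_0\|=b$, inequality (10) yields $\rho\ge4^T/(8b^2N^2)$. $\square$
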